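# Dynamical mean-field theory for bounded reciprocal interactions: exactness with noise and a smooth finite-time counterexample without it

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mean-field theory (DMFT) is generally taken to be exact at every finite time for large, densely connected disordered systems. We examine this for a general pairwise kernel $g(x_i,x_j)$ and correlated reciprocal couplings, where Metz and Pérez Castillo proposed an effective process with a composite response channel. We prove that without noise a deterministic limit need not exist. For fully connected Gaussian couplings with any nonzero reciprocal correlation, we construct $C^\infty$ phase dynamics and a discrete i.i.d. initial law, both independent of $N$, with the following property. For every large $N$, a smooth population average at time $1$ is at most $0.01$ with probability at least $0.3$, and at least $0.99$ with probability at least $0.6$. With additive white noise of any fixed positive strength, in contrast, the effective process is exact at all finite times. This holds for Lipschitz drifts, kernels bounded in $C^2$, and independent coupling pairs obeying a Lindeberg condition, including random graphs whose mean degree diverges arbitrarily slowly. Finally, for smooth periodic noiseless models with coupling matrices of bounded norm, the only obstruction is a divergence of the slope of the response channel as the noise vanishes. It cannot occur at short times, without reciprocal correlation, or for additive inputs.

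## 1 Introduction

Spin glasses, random neural networks and randomly coupled oscillators are commonly studied by replacing $N$ coupled equations with one self-consistent process [2–5]. The reduction rests on self-averaging: at a fixed time, population averages should become deterministic as $N\to\infty$. Times that grow with $N$ are known to be delicate. At fixed times, with smooth bounded interactions and Gaussian couplings, self-averaging is rarely questioned.

Metz and Pérez Castillo [1] recently formulated the dynamical cavity method for an arbitrary kernel $g(x_i,x_j)$, with or without noise. They stressed that along a reciprocal edge the history of a node enters its neighbour's equation through a term that depends on the neighbour's own state. At high connectivity this produces a composite response channel, alongside the usual drift and Gaussian field. They wrote this channel schematically and left the systematic treatment of such limits open.

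Rigorous results cover neighbouring cases. Ben Arous and Guionnet treated symmetric Gaussian couplings with a linear interaction [6]. Universality for linear interactions was studied in [7, 8], and [9] surveys the neural-network case. Cabana and Touboul allowed state-dependent kernels, with independent couplings in the two directions [10]. General first-order iterations are understood for a fixed number of steps [11], and continuous flows under global Lipschitz assumptions [12]. At bounded mean degree the limit is a process on a tree [13, 14].

The combination of reciprocity and state dependence raises a different problem. The stability of node $i$ is governed by $\sum_jJ_{ij}\partial_1g(x_i,x_j)$, which is not bounded uniformly in $N$. Reciprocity lets a node align its neighbours with its own couplings and so make this sum large. It then becomes very sensitive, and can itself be aligned by a much weaker signal.

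We show that this feedback can destroy DMFT, and that noise prevents it. Theorem 1 proves the effective process of [1] at all finite times, for bounded $C^2$ kernels and any positive noise. Theorem 2 shows, for smooth periodic models with bounded coupling matrices, that the noiseless system self-averages unless the slope of the response channel diverges in the vanishing-noise limit. Theorem 3, the main result, exhibits a smooth fully connected model in which self-averaging fails. The state of 99% of its nodes at time $1$ is decided by the initial values of a few, however large $N$ is. We know of no earlier example of this kind with Gaussian couplings and smooth bounded interactions.

Several ideas are borrowed. Girsanov's theorem is a standard tool for spin-glass dynamics [6]; we apply it to the edges of one node and use Le Cam's third lemma [15]. Writing a response as a correlation with the noise goes back to Novikov [16]. The truncation in Theorem 2 is in the spirit of Yudovich [17], and the Gaussian conditioning in Theorem 3 is familiar from Bolthausen's work [18]. Loss of predictability through a cascade with summable time scales is Lorenz's idea [19]. Designing a circuit to realize a cascade recalls Tao's construction [20].

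Section 2 defines the model and the effective process. Section 3 treats noisy dynamics, Sec. 4 the deterministic limit, and Sec. 5 the counterexample, whose proof is independent of Secs. 3 and 4. Well-posedness of the effective equation is proved in App. A.

## 2 Model definitions

We consider, on a fixed interval $[0,T]$,

$$dx_i=\Big[-f(x_i)+\sum_{j\ne i}J_{ij}\,g(x_i,x_j)\Big]dt+\sigma\,dW_i,\qquad i=0,\dots,N-1. \tag{1}$$

The adjacency matrix is absorbed into $J$. The $W_i$ are independent Brownian motions, independent of all other data. Each node has a rescaled degree $\kappa_i\in[0,\bar\kappa]$, with $\bar\kappa<\infty$. We assume the following.

**(H1)** $f$ is Lipschitz. The kernel $g$ is bounded, with bounded continuous first and second derivatives.

**(H2)** The empirical law of $(\kappa_i,x_i(0))$ converges weakly, in probability, to a deterministic law $p_0$.

**(H3)** Given these variables, the pairs $(J_{ij},J_{ji})$ are independent for distinct $\{i,j\}$. The law of $(J_{ij},J_{ji})$ depends only on $(N,\kappa_i,\kappa_j)$. Uniformly in $\kappa_i,\kappa_j$, and for each $\varepsilon>0$,

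$$N\,\mathbb E\big(J_{ij},\,J_{ij}^2,\,J_{ij}J_{ji}\big)\to\kappa_i\kappa_j\,(\mu_J,\gamma_J^2,\rho_J),\qquad N\,\mathbb E\big[J_{ij}^2;|J_{ij}|>\varepsilon\big]\to0. \tag{2}$$

These hypotheses cover fully connected Gaussian couplings. They also cover graphs with edge probabilities $c\kappa_i\kappa_j/N$, where $c=c_N\to\infty$ at any rate, and weights scaled as in Sec. 6 of [1]. Examples of kernels are $\tanh y$ and $\sin(y-x)$.

Let $z_i=(\kappa_i,x_i,W_i)$, with paths in $C[0,T]$, and let $\widehat P_N=N^{-1}\sum_i\delta_{z_i}$. Relabelling the nodes at random leaves $\widehat P_N$ unchanged, so we take the system to be exchangeable. Constants $C$ and $c$ may change from line to line and never depend on $N$.

We now define the effective process for $\sigma>0$. A law $P$ of triples $(\kappa',y,w)$ is *admissible* if $(\kappa',y(0))$ has law $p_0$ and $w$ is a Brownian motion in the filtration of the triple. Write $\langle F\rangle=\int\kappa'F\,dP$ for the edge-weighted average. The drift and noise channels are

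$$M_P(t,a)=\langle g(a,y(t))\rangle,\qquad C_P(t,a;s,a')=\langle g(a,y(t))\,g(a',y(s))\rangle. \tag{3}$$

For a deterministic continuous history $x$, the response channel is

$$R_P(t,a;x)=\frac1\sigma\Big\langle g(a,y(t))\int_0^tg(y(s),x(s))\,dw(s)\Big\rangle. \tag{4}$$

Take, independently, $(\kappa,x(0))\sim p_0$, a Brownian motion $W$, and a centred Gaussian field $\omega$ with covariance $C_P$. The effective equation is

$$dx=\big[-f(x)+\mu_J\kappa M_P(t,x(t))+\gamma_J\sqrt\kappa\,\omega(t,x(t))+\rho_J\kappa R_P(t,x(t);x)\big]dt+\sigma\,dW. \tag{5}$$

Let $\mathfrak G(P)$ be the law of $(\kappa,x,W)$. Appendix A shows that (5) has a unique solution on $[0,T]$ and that $\mathfrak G$ has at most one admissible fixed point.

To identify (4), suppose $P=\mathfrak G(P)$. Let $y^\varepsilon$ solve (5) with an additional drift $\varepsilon\theta(t,y^\varepsilon(t))$, where $\theta$ is bounded and Lipschitz in its second argument. For bounded $\varphi$, Girsanov's theorem gives

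$$\frac{d}{d\varepsilon}\,\mathbb E\big[\kappa\,\varphi(y^\varepsilon(t))\big]\Big|_{\varepsilon=0}=\frac1\sigma\Big\langle\varphi(y(t))\int_0^t\theta(s,y(s))\,dw(s)\Big\rangle. \tag{6}$$

With $\theta(s,y)=g(y,x(s))$, this says that $R_P$ is the linear response of a neighbour's output to the imposed history $x$. It is the time-integrated composite response of [1].

## 3 Cavity derivation of the effective path law with noise

**Theorem 1.** *Assume (H1)–(H3) and $\sigma>0$. For every $T<\infty$, the map $\mathfrak G$ has exactly one admissible fixed point $P_\sigma$, and $\widehat P_N\to P_\sigma$ weakly, in probability.*

*Proof.* Rescaling $x$, we take $\sigma=1$. Let

$$b_N(t)=\sum_jJ_{0j}\,g(x_0(t),x_j(t))$$

be the input to node $0$. If the variables $h_j$ are independent of the couplings of node $0$ given the degrees, then (2) implies

$$\mathbb E\Big(\sum_jJ_{0j}h_j\Big)^2\le\frac CN\sum_j\mathbb Eh_j^2. \tag{7}$$

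*Tightness.* Let $\mathbb P$ be the law of the system. Use Girsanov's theorem to remove the drifts $J_{j0}g(x_j,x_0)$, and call the new measure $\mathbb Q'$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q'$ is at most $\frac T2\|g\|_\infty^2\sum_j\mathbb EJ_{j0}^2\le C$. Hence $\mathbb P(A)\le C/\log(1/\mathbb Q'(A))$, and tightness under $\mathbb Q'$ implies tightness under $\mathbb P$.

Let $\bar x$ solve $d\bar x=-f(\bar x)dt+dW_0$ from $x_0(0)$, and put

$$G_N(t)=\sup_a\,(1+|a-\bar x(t)|)^{-3/4}\Big|\sum_jJ_{0j}\,g(a,x_j(t))\Big|.$$

Under $\mathbb Q'$ we may apply (7) to this sum and its $a$-derivative. Sobolev's inequality on unit intervals then gives $\mathbb E_{\mathbb Q'}G_N(t)^2\le C\sum_{n\in\mathbb Z}(1+|n|)^{-3/2}$.

By Gronwall's lemma, $X=\sup_t|x_0-\bar x|$ satisfies $X\le C\|G_N\|_{L^2}(1+X)^{3/4}$. Thus $X$ and $\|b_N\|_{L^2}$ are tight, and so is $z_0$. By exchangeability, the random measures $\widehat P_N$ are tight.

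*Removal of one node.* Now remove all interactions involving node $0$, and call the resulting measure $\mathbb Q$. Under $\mathbb Q$ the processes

$$\widetilde W_0=W_0+\int_0^\cdot b_N\,ds,\qquad \widetilde W_j=W_j+J_{j0}\int_0^\cdot g(x_j,x_0)\,ds$$

are independent Brownian motions, and

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^Tb_N\,d\widetilde W_0-\frac12\int_0^Tb_N^2\,dt+\Lambda_N\Big), \tag{8}$$

$$\Lambda_N=\sum_j\Big(J_{j0}\int_0^Tg(x_j,x_0)\,d\widetilde W_j-\frac{J_{j0}^2}2\int_0^Tg(x_j,x_0)^2\,dt\Big). \tag{9}$$

Put $\tilde z_j=(\kappa_j,x_j,\widetilde W_j)$. Under $\mathbb Q$, given all the $\tilde z_j$, the pairs $(J_{0j},J_{j0})$ are independent and have their original laws.

Let $\widetilde P_N$ be the empirical law of the $\tilde z_j$ with $j\ge1$. Under $\mathbb Q$ these nodes form a system of size $N-1$ satisfying the hypotheses, so $\widetilde P_N$ is tight. Pass to a subsequence along which $(\tilde z_0,\widetilde P_N)$ converges in law to $(\tilde z,P)$, with $\tilde z=(\kappa,x,\widetilde W)$. Then $dx=-f(x)dt+d\widetilde W$, and $\widetilde W$ is independent of $(\kappa,x(0),P)$.

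The random law $P$ is almost surely admissible. Indeed, let $H$ be a bounded continuous function of the past up to time $s<t$. The average over $j$ of

$$H(\tilde z_j)\big(e^{i\lambda(\widetilde W_j(t)-\widetilde W_j(s))}-e^{-\lambda^2(t-s)/2}\big)$$

has second moment $O(1/N)$. Countably many such tests show that $w$ is Brownian under $P$.

*The Gaussian limit.* Given $P$, take $\omega$ as in (5), independent of $\tilde z$, and put

$$b(t)=\mu_J\kappa M_P(t,x(t))+\gamma_J\sqrt\kappa\,\omega(t,x(t)).$$

With $x$ frozen, let $U=\int_0^Tg(y,x)\,dw$. Given $(\tilde z,P)$, let $\Lambda$ be jointly Gaussian with $\omega$, with variance $v=\gamma_J^2\kappa\langle U^2\rangle$, mean $-v/2$, and

$$\operatorname{Cov}\big(\gamma_J\sqrt\kappa\,\omega(t,a),\Lambda\big)=\rho_J\kappa\langle g(a,y(t))\,U\rangle=\rho_J\kappa R_P(t,a;x). \tag{10}$$

Such a variable exists because $|\rho_J|\le\gamma_J^2$. The last equality holds because $w$ is Brownian. We claim that, under $\mathbb Q$,

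$$\Big(\tilde z_0,\widetilde P_N,b_N,\int b_N\,d\widetilde W_0,\Lambda_N\Big)\Rightarrow\Big(\tilde z,P,b,\int b\,d\widetilde W,\Lambda\Big), \tag{11}$$

with $b_N$ regarded as an element of $L^2[0,T]$.

Replace $g(x_0,x_j)$ and $g(x_j,x_0)$ by their left-endpoint values on a time grid. By tightness and (H1), the mean-square errors in these integrands vanish with the mesh, uniformly in $N$. By (7) and Itô's isometry, the errors in the last three entries of (11) vanish in probability, uniformly in $N$. The same holds for the limiting objects. It therefore suffices to treat a fixed grid.

Condition on all the $\tilde z_j$. The grid values of $b_N$ and the first sum in (9) are then sums of independent vectors. Their coefficients are continuous in $(\tilde z_0,\tilde z_j)$ and bounded by $C(1+\sup_t|\widetilde W_j|)$. In particular their empirical fourth moments are tight.

Truncating the coefficients and using (2) verifies Lindeberg's condition. The means and covariances converge to the grid versions of those stated above; the mean of the first sum in (9) tends to $\mu_J\kappa\langle U\rangle=0$. Lindeberg's condition also makes the second sum in (9) concentrate at its conditional mean. By Itô's isometry under $P$, that sum contributes $-v/2$. This proves (11).

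*Restoration of the node.* Given $(\tilde z,P)$, the weight $e^\Lambda$ has mean one. It shifts each Gaussian variable by its covariance with $\Lambda$. By (10), it replaces $b$ with

$$\beta(t)=b(t)+\rho_J\kappa R_P(t,x(t);x).$$

It also replaces $\int b\,d\widetilde W$ with $\int\beta\,d\widetilde W$, as one sees by passing to the limit in Riemann sums.

Next condition on $(P,\omega,\kappa,x(0))$. Equation (5) has a unique solution and does not explode. Girsanov's theorem, localized at the exit times of $x$ from bounded intervals, shows that $\exp(\int\beta\,d\widetilde W-\frac12\int\beta^2dt)$ has mean one. It also shows that, under this weight, $(x,\widetilde W-\int\beta\,ds)$ solves (5).

The limit of the density (8) thus has mean one, so the densities are uniformly integrable. We may therefore pass to the limit in weighted expectations; this is Le Cam's third lemma. Moreover, the distance between $\widetilde P_N$ and $\widehat P_N$ tends to zero, because $N^{-1}\sum_j|J_{j0}|\to0$ in probability. Hence, under $\mathbb P$, the pair $(z_0,\widehat P_N)$ converges in law to $(z,P)$, where $z$ has the law prescribed by (5) given $(P,\kappa,x(0))$.

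By exchangeability, the conditional law of $z_0$ given $\widehat P_N$ is $\widehat P_N$. This identity passes to the limit, so the conditional law of $z$ given $P$ is $P$. In particular $(\kappa,x(0))$ has conditional law $p_0$, and therefore $P=\mathfrak G(P)$ almost surely. A fixed point exists, and by App. A every subsequential limit equals it. ∎

Since $c_N$ may diverge arbitrarily slowly, a diagonal argument gives the same limit when $N\to\infty$ is taken before $c\to\infty$, as in [1].

The role of the noise is visible in (4). Itô's isometry bounds $R_P$ and $\partial_aR_P$ by $C\sqrt t/\sigma$, however unstable the dynamics may be. This bound is lost as $\sigma\to0$.

## 4 Deterministic limit and the slope of the response channel

Define

$$\Theta_\sigma(T)=|\rho_J|\sup_{t\le T,\;a,\;x}\big|\partial_aR_{P_\sigma}(t,a;x)\big|. \tag{12}$$

**Theorem 2.** *Assume (H2)–(H3). Let $f,g$ be smooth and $2\pi$-periodic in each variable, and suppose $\mathbb P(\|J\|_{\rm op}\le C_J)\to1$ for some constant $C_J$. If*

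$$\Theta_{\sigma_n}(T)=o\big(\log(1/\sigma_n)\big)\quad\text{for some sequence }\sigma_n\downarrow0, \tag{13}$$

*then the empirical law of the noiseless trajectories on $[0,T]$ converges in probability to a deterministic law. That law is the limit of the trajectory marginals of $P_{\sigma_n}$.*

*Condition (13) holds for all $T$ if $\rho_J=0$ or $\partial_1g=0$. In every case there is a $T_0>0$ with $\sup_{\sigma>0}\Theta_\sigma(T_0)<\infty$.*

*Proof.* Constants in this proof do not depend on $\sigma$. Let $x^\sigma$ and $x^0$ solve (1) with and without noise, with the same couplings and initial values. Put

$$F_i(t,a)=\sum_jJ_{ij}\,\partial_1g(a,x_j^\sigma(t)),\qquad L_i(t)=\sup_a|F_i(t,a)|.$$

Write $\mathbb E'$ for expectation restricted to $\{\|J\|_{\rm op}\le C_J\}$. On this event, Sobolev's inequality on the circle gives

$$\frac1N\sum_iL_i(t)^2\le\frac CN\sum_i\|F_i(t,\cdot)\|_{H^1}^2\le C. \tag{14}$$

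Finitely many values of $F_0$ can be added to the vector (11) without changing its proof. The weight $e^\Lambda$ shifts them by $\rho_J\kappa\,\partial_aR$, and the second weight leaves the law of $\omega$ unchanged. By (14) and exchangeability, $F_0(t,\cdot)$ is tight in the supremum norm. It therefore converges in law to

$$\partial_a\big[\mu_J\kappa M(t,a)+\gamma_J\sqrt\kappa\,\omega(t,a)+\rho_J\kappa R(t,a;x)\big].$$

The first term is bounded. The supremum of the second has a Gaussian tail, by App. A. The third is at most $\bar\kappa\Theta_\sigma$.

Choose $\lambda=\bar\kappa\Theta_\sigma+(\log(1/\sigma))^{2/3}$. Since (14) supplies uniform integrability, for small $\sigma$ we obtain

$$\limsup_N\mathbb E'\int_0^T(L_0(t)-\lambda)_+\,dt\le Ce^{-c(\log(1/\sigma))^{4/3}}\le\sigma^2. \tag{15}$$

Set $e_i=x_i^\sigma-\sigma W_i-x_i^0$. By periodicity,

$$|\dot e_i|\le(C+L_i)\min(|e_i|+\sigma|W_i|,\pi)+\Delta_i,$$

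where $\Delta_i=\sup_a\big|\sum_jJ_{ij}[g(a,x_j^\sigma)-g(a,x_j^0)]\big|$. As in (14),

$$\sum_i\Delta_i^2\le C\sum_j\min(|x_j^\sigma-x_j^0|^2,1).$$

Let $E(t)=N^{-1}\sum_i\mathbb E'\sup_{s\le t}\min(e_i(s)^2,1)$. Splitting $L_i\le\lambda+(L_i-\lambda)_+$ gives

$$E(t)\le C(1+\lambda)\int_0^t\big(E(s)+\sigma^2\big)ds+C\,\mathbb E'\int_0^T(L_0-\lambda)_+\,ds. \tag{16}$$

Hence $\limsup_NE(T)\le C\sigma^2e^{C(1+\lambda)}$, which tends to zero along $\sigma_n$.

Combine this with Theorem 1, using the bounded-Lipschitz metric on path laws. The expected distance between the noiseless empirical law and the trajectory marginal of $P_{\sigma_n}$ tends to zero when $N\to\infty$ and then $n\to\infty$. These marginals thus form a Cauchy sequence, and the first assertion follows.

If $\rho_J=0$ or $\partial_1g=0$, then $\Theta_\sigma=0$.

For the last assertion, let $S(t)$ be the supremum of the modulus of (6) over times up to $t$, over $|\theta|\le1$, and over $\varphi$ with $|\varphi|,|\varphi'|\le1$. It is finite by Itô's isometry. By linearity in $\varphi$ and $\theta$,

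$$|R(t,a;x)-R(t,a';x')|\le CS(t)\Big(|a-a'|+\sup_{s\le t}|x(s)-x'(s)|\Big).$$

Gronwall's lemma applied to (5) then gives

$$\sup_{s\le t}|y^\varepsilon-y^0|\le|\varepsilon|\,t\,\exp\Big(C\int_0^t\big(1+S(s)+\sup_a|\partial_a\omega(s,a)|\big)ds\Big).$$

Taking expectations in (6), we find $S(t)\le C\exp(C\int_0^tS)$ for $t\le1$, with $C\ge1$. The derivative of $\exp(-C\int_0^tS)$ is therefore at least $-C^2$. It follows that $S\le2C$ up to time $T_0=1/(2C^2)$. ∎

## 5 Loss of self-averaging at a finite time

In this section $\sigma=0$ and $\kappa_i=1$. The pairs $(J_{ij},J_{ji})$ are independent centred Gaussian vectors, with variances $1/N$ and covariance $\rho/N$. The case $\rho=1$ is the Sherrington–Kirkpatrick coupling matrix.

**Theorem 3.** *For each $\rho\in[-1,1]\setminus\{0\}$ there are $2\pi$-periodic $C^\infty$ functions $f$, $g$ and $\varphi$, with $0\le\varphi\le1$, and a discrete probability law $p_0$, with the following property. Let the initial values be i.i.d. with law $p_0$ and independent of $J$, and let $m_N=N^{-1}\sum_i\varphi(x_i(1))$. Then, for all sufficiently large $N$,*

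$$\mathbb P(m_N\le0.01)\ge0.3,\qquad\mathbb P(m_N\ge0.99)\ge0.6. \tag{17}$$

*Moreover, with probability at least $0.3$, we have $m_N\le0.01$ while a change in the initial value of one node gives $m_N\ge0.99$.*

The mechanism is as follows. A population of fraction $q$ sends a field of size $\sqrt q$ to a population of fraction $q^{1/4}$. If the latter aligns with this field, reciprocity returns a field of size $q^{-1/4}$. We use the returned field to make the rarer population unstable, so that it aligns quickly with a still rarer one. All scales are reached in a finite time. The same instabilities then carry a signal from the rarest nodes back to the bulk.

### 5.1 Construction of the model

Fix a large integer $K$, depending only on $\rho$. Inequalities below that hold for large $K$ are uniform over levels.

The *levels* are $0$ and the integers $k\ge K$. The parent $k^-$ of $k\ge K$ is $\lfloor k/4\rfloor$ if $k\ge4K$, and $0$ otherwise. Put

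$$q_k=2^{-k},\quad r_k=k^3,\quad\tau_k=1/k\quad(k\ge K);\qquad q_0=2^{-K/4},\quad r_0=K^3,\quad\tau_0=1/K.$$

Then

$$q_{k^-}\ge q_k^{1/4}, \tag{18}$$

and the $\tau_m$ along any line of ancestors sum to at most $3/K\le1/4$.

Each level $m$ contains the following *types*.

- There is an *amplifier* type $\mathsf A_l$ for each child $l$ of $m$. Each has probability $q_m$.
- There is a *relay* type $\mathsf B_m$. It has probability $q_m$ if $m\ge K$.
- If $m\ge K$, there is a *detector* type $\mathsf D_m$, of probability $5q_m$.

The type $\mathsf B_0$ receives the remaining probability, which exceeds $0.999$. We use the same symbols for the sets of nodes of each type, and $\mathsf L_m$ for all nodes of level $m$. Note that $\mathsf A_k\subset\mathsf L_{k^-}$.

Assign disjoint arcs of the circle to the types, of length $k^{-2}$ at level $k\ge K$ and $K^{-2}$ at level $0$. Give each arc an affine coordinate $u\in(-4,4)$. The law $p_0$ puts the probability of each type at the point $u=0$ of its arc.

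Choose smooth functions $\psi,\chi$ with values in $[0,1]$ such that

- $\psi=1$ for $|u|\le2$ and $\psi=0$ for $|u|\ge3$;
- $\chi=0$ for $|u|\le\frac12$ and $\chi=1$ for $|u|\ge1$.

Let $w_i=k^{-5}$ for $i\in\mathsf D_k$, and $w_i=1$ for all other nodes. Define

$$\begin{aligned}
a_i(t)&=\frac{\sqrt{q_k}}{\rho\,q_{k^-}}\sum_{j\in\mathsf A_k}J_{ij}u_j(t)&&(i\in\mathsf L_k,\ k\ge K),\\
\eta_i&=\sum_{j\in\mathsf L_l}J_{ij}w_j&&(i\in\mathsf A_l),\\
\zeta_i(t)&=\sum_{l:\,l^-=m}q_l\sum_{j\in\mathsf B_l\cup\mathsf D_l}J_{ij}\chi(u_j(t))&&(i\in\mathsf B_m),
\end{aligned} \tag{19}$$

and put $a_i=1$ on $\mathsf L_0$. A node of level $m$ obeys

$$\dot u_i=\psi(u_i)\times\begin{cases}r_ma_iu_i+q_l\eta_i,&i\in\mathsf A_l,\\ r_ma_iu_i+\zeta_i,&i\in\mathsf B_m,\\ r_ma_i,&i\in\mathsf D_m.\end{cases} \tag{20}$$

All nodes stay in $|u|\le3$, so their types never change.

This system has the form (1). The terms $r_0u\psi(u)$ on the finitely many arcs of level $0$ define a smooth $f$. Every other term is $J_{ij}$ times a function of $x_i$ and a function of $x_j$. Multiply the latter by a fixed cutoff that equals one on $|u_j|\le3$ and is compactly supported in the arc.

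The kernel $g$ is then a sum of smooth blocks, a bounded number for each pair of levels $(l,l^-)$. By (18), their $C^n$ norms are at most $C_nl^{2n+3}2^{-l/4}$. These bounds are summable for every $n$, so $g\in C^\infty$.

Finally, let $\varphi$ be $\chi$ times the same cutoff on the arc of $\mathsf B_0$, and zero elsewhere.

### 5.2 Reciprocal feedback and the cascade to small populations

For an occupied level $k\ge K$, put

$$n_k=\sum_{i\in\mathsf L_k}w_i^2,\qquad s_k=\sqrt{Nq_k/n_k}.$$

Condition on the types. For $j\in\mathsf A_k$ we have $\eta_j=\sqrt{n_k/N}\,Z_j$, where the $Z_j$ are independent standard Gaussians. For $i\in\mathsf L_k$ and $j\in\mathsf A_k$, Gaussian regression gives

$$J_{ij}=\frac{\rho\,w_i}{n_k}\,\eta_j+J_{ij}^\perp. \tag{21}$$

The residuals are independent of all the $Z_j$, and independent for different $k$. For fixed $i$ they are independent in $j$, with variance at most $1/N$. Consequently

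$$a_i=w_i\bar a_k+\tilde a_i,\qquad\bar a_k(t)=\frac{s_k}{Nq_{k^-}}\sum_{j\in\mathsf A_k}Z_ju_j(t), \tag{22}$$

where $\tilde a_i$ is given by the first line of (19) with $J^\perp$ in place of $J$. Set $\bar a_0=1$, and $\tilde a_i=0$ on $\mathsf L_0$. By (20), an amplifier always has the sign of its $Z_j$. Thus $\bar a_k\ge0$.

Call a level *crowded* if $q_k\ge N^{-1/2}$. Let $\mathcal G$ be the event that the following hold.

1. In every crowded level, each type has size within $0.1\%$ of its mean.
2. Every other level has at most $k^2Nq_k$ nodes. If $Nq_k\ge k^2$, it has at least $Nq_k$ non-detectors.
3. For each occupied $k\ge K$, we have $\sum_{j\in\mathsf A_k}|Z_j|\le Nq_{k^-}$, and at least $0.6Nq_{k^-}$ of these $Z_j$ satisfy $|Z_j|\ge\frac12$.

Then $\mathbb P(\mathcal G)\to1$. Item 1 follows from Chebyshev's inequality over $O(\log N)$ types. Item 2 fails at level $k$ with probability $O(k^{-2})$, by the Markov and Chebyshev inequalities, and concerns only $k>\frac12\log_2N$.

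Item 2 forces the levels with $q_k<N^{-2}$ to be empty, because then $k^2Nq_k<k^22^{-k/2}<1$. By (18), *the parent of every occupied level is crowded*. Item 3 now follows from Chebyshev's inequality, since $\mathbb E|Z|<0.8$ and $\mathbb P(|Z|\ge\frac12)>0.61$.

From now on we condition on the types and the $Z_j$, and assume $\mathcal G$. For every occupied $k\ge K$,

$$\frac{n_k}N\ge q_k^3,\qquad0\le\bar a_k\le3s_k,\qquad\text{and }\ \tfrac13\le s_k\le1\ \text{ if }k\text{ is crowded}. \tag{23}$$

For a level that is not crowded, the first bound follows from $n_k\ge k^{-10}$ and $1/N>q_k^2$.

Call $i\in\mathsf L_k$ *regular* if $r_k\int_0^1|\tilde a_i|\,dt\le\frac14$. The trajectories of $\mathsf A_k$ depend only on the $Z_j$ and on the residuals belonging to strict ancestors of $k$. Given these, $\tilde a_i(t)$ is a centred Gaussian variable of variance at most

$$v_k=\frac{10\,q_k}{\rho^2q_{k^-}}\le10\rho^{-2}2^{-3k/4}.$$

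Jensen's inequality gives $\mathbb E\exp[(\int_0^1|\tilde a_i|)^2/4v_k]\le\sqrt2$. For large $K$ it follows that

$$\mathbb P(i\text{ is irregular})\le\delta_k:=\exp(-2^{k/2}). \tag{24}$$

Let $\mathcal R$ be the event that at most $0.1\%$ of the nodes of each type are irregular. By Markov's inequality, $\mathbb P(\mathcal R)\ge1-6000\sum_{k\ge K}\delta_k\ge0.999$.

Two elementary facts about a regular amplifier or relay of level $m$ will be used.

*Growth.* Until $|u_i|$ reaches $2$, equation (20) is linear. Its solution is

$$u_i(t')=\int_0^{t'}e^{r_m\int_s^{t'}a_i}\,I_i(s)\,ds,$$

where $I_i$ is $q_l\eta_i$ or $\zeta_i$. Suppose $\bar a_m\ge\frac1{12}$ on $[t,t+\tau_m]$. Keeping only the first half of this interval gives

$$\int_t^{t+\tau_m}e^{r_m\int_s^{t+\tau_m}a_i}\,ds\ \ge\ \Gamma_m:=\frac{\tau_m}3\,e^{r_m\tau_m/24}. \tag{25}$$

With $\bar m=\max(m,K)$, we have $r_m\tau_m=\bar m^2$, while every child $l$ has $q_l\ge2^{-5\bar m}$. For large $K$, therefore,

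$$q_l^3\,\Gamma_m\ge10^4. \tag{26}$$

*Persistence.* Since $\bar a_m\ge0$, a relay satisfies $\frac d{dt}|u_i|\ge-r_m|\tilde a_i||u_i|-|\zeta_i|$. An amplifier satisfies the same inequality without the last term. Hence, once $|u_i|$ has reached $2$, it stays above $2e^{-1/4}-\frac14>1$. For a relay this requires $\int_0^1|\zeta_i|\,dt\le\frac14$.

**Lemma 4.** *On $\mathcal R$, every occupied level $k\ge K$ has $\bar a_k(t)\ge s_k/4$ for $\frac14\le t\le1$.*

*Proof.* Set $t_0=0$ and $t_k=t_{k^-}+\tau_{k^-}$, so that $t_k\le\frac14$. We prove the bound for $t\ge t_k$, by induction along the line of ancestors.

The parent $m=k^-$ is crowded. Thus $\bar a_m\ge\frac1{12}$ after time $t_m$, by (23) and the induction hypothesis, or because $\bar a_0=1$.

Take a regular $j\in\mathsf A_k$ with $|Z_j|\ge\frac12$. By (23), its constant input has modulus at least $\frac12q_k^{5/2}\ge q_k^3$. By (25) and (26), $|u_j|$ reaches $2$ by time $t_k$. It then stays above $1$.

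There are more than $\frac12Nq_m$ such nodes. Each contributes at least $\frac12$ to the sum in (22), and all other terms are nonnegative. ∎

### 5.3 Return of a microscopic signal to the bulk

Say that a relay or detector is *on* when $|u_i|\ge1$.

**Lemma 5.** *Assume $\mathcal R$. Let $l$ be a level, determined by the types, with $q_l\le2N^{-1/2}$. Suppose a node of $\mathsf B_l\cup\mathsf D_l$ is on throughout $[\frac12,1]$. Then $m_N\ge0.99$ with conditional probability $1-o(1)$.*

*Proof.* We first describe one step. Suppose at least $Nq_l^4$ nodes of $\mathsf B_l\cup\mathsf D_l$ are on throughout $[t,1]$, with $\frac12\le t\le\frac34$. Let $m=l^-$.

Condition on all the $a_i$ and on the trajectories in the children of $m$. The couplings that enter $\zeta_i$, for $i\in\mathsf B_m$, remain independent Gaussians. Indeed, they do not affect the conditioned quantities, and their reciprocal partners do not appear in (20).

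For a regular $i\in\mathsf B_m$, the solution of the linear equation at time $t+\tau_m$ is therefore a centred Gaussian variable. Since $\chi\ge0$, Lemma 4 and (25) show that the coefficient of $J_{ij}$ is at least $q_l\Gamma_m$ for each of the nodes $j$ that are on. The standard deviation is thus at least $q_l^3\Gamma_m\ge10^4$.

If this variable exceeds $2$ in modulus, then $|u_i|$ has reached $2$. Also $\mathbb E\int_0^1|\zeta_i|\,dt\le q_K$. By persistence, $i$ is on throughout $[t+\tau_m,1]$ with probability at least $0.999$.

These events are conditionally independent, and $m$ is crowded. With probability $1-O(N^{-1/2})$, at least $99.5\%$ of $\mathsf B_m$ is therefore on throughout $[t+\tau_m,1]$.

The hypothesis of this step holds initially, since $Nq_l^4\le16/N\le1$. Its conclusion supplies the hypothesis for the next ancestor. After $O(\log N)$ steps, of total duration at most $\frac14$, we reach $\mathsf B_0$. This type contains more than $0.998N$ nodes, so $m_N\ge0.99$. ∎

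Call a level *lonely* if it is occupied and contains only detectors.

**Lemma 6.** *If some level is lonely, then $m_N\ge0.99$ with conditional probability at least $0.999-o(1)$. If none is, then $m_N\le0.01$ with conditional probability at least $0.999$.*

*Proof.* A lonely level $k$ is not crowded, and $n_k=k^{-10}|\mathsf D_k|$. Work on $\mathcal R$. For $i\in\mathsf D_k$ and $t\ge\frac14$, Lemma 4 and item 2 of $\mathcal G$ give

$$r_kw_i\bar a_k(t)\ge\frac{k^3}4\sqrt{\frac{Nq_k}{|\mathsf D_k|}}\ge\frac{k^2}4.$$

At least one of these detectors is regular. It reaches $u=2$ before time $\frac12$ and then stays above $\frac74$. Lemma 5 proves the first assertion.

Suppose now that no level is lonely. Then every occupied level has $n_k\ge1$, and $\mathcal G$ gives $s_k\le k$. Call a node *silent* if $|u_i|\le\frac12$ throughout $[0,1]$. A regular detector is silent, because

$$|u_i|\le k^3\cdot k^{-5}\cdot3k+\tfrac14<\tfrac12.$$

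Let $N\nu_m$ be the expected number of relays and detectors of level $m$ that are not silent. Relays in a level that is not crowded stay at $0$, since the children of that level are empty.

In a crowded level, a regular relay has $\sup_t|u_i|\le e^{3r_m+1/4}\int_0^1|\zeta_i|\,dt$, by (23). The independence used in Lemma 5 gives $\mathbb E\zeta_i(t)^2\le\sum_{l^-=m}\nu_l$. Chebyshev's inequality and (24) yield

$$\nu_m\le\delta_m+7e^{6r_m}\sum_{l^-=m}\nu_l,\qquad\delta_0:=0. \tag{27}$$

Only finitely many levels are occupied, and $56\,e^{6m^3}\delta_{4m}\le\delta_m$ for $m\ge K$. Downward induction gives $\nu_m\le2\delta_m$ for $m\ge K$. Hence

$$\mathbb Em_N\le\nu_0\le42K\,e^{6K^3}\delta_K\le10^{-5},$$

and Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.* It remains to find the unconditional probability that no level is lonely.

Fix $H>1$. The type counts in the levels with $1/H\le Nq_k\le H$ are within $o(1)$, in total variation, of independent Poisson variables. The probability that another level is lonely is at most

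$$\sum_{Nq_k<1/H}5Nq_k+\sum_{Nq_k>H}e^{-5Nq_k},$$

which vanishes as $H\to\infty$, uniformly in $N$. Detectors and non-detectors each have total probability $5q_k$ in level $k$. Therefore

$$\mathbb P(\text{no lonely level})=\prod_{k\ge K}(1-\pi_k)+o(1),\qquad\pi_k=e^{-5Nq_k}-e^{-10Nq_k}. \tag{28}$$

The sum of the $\pi_k$ telescopes to $1-o(1)$, and each $\pi_k$ is at most $\frac14$. Up to $o(1)$, the product lies between $(3/4)^4>0.316$ and $e^{-1}<0.368$. Lemma 6 now gives (17).

For the last assertion, suppose no level is lonely. Start one relay of the last crowded level at $u=3$ instead of $u=0$. It stays there and is always on. The types, the amplifier trajectories and the event $\mathcal R$ are unchanged, so Lemma 5 applies to the modified system. Both outcomes occur together with probability at least $0.316\times0.998-o(1)>0.3$. ∎

The Gaussian matrix satisfies $\|J\|_{\rm op}\le4$ with probability tending to one. Theorems 2 and 3 together therefore locate the singularity in the response channel.

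**Corollary 7.** *For the model of Theorem 3, $\Theta_\sigma(T_0)$ is bounded in $\sigma$ for some $T_0>0$, whereas*

$$\liminf_{\sigma\downarrow0}\frac{\Theta_\sigma(1)}{\log(1/\sigma)}>0.$$

*With the same $f$, $g$ and $p_0$, the system self-averages at every finite time if noise is added or if the reciprocal correlation is set to zero.*

## 6 Conclusions

For bounded $C^2$ kernels and positive noise, the three channels proposed in [1] give the exact high-connectivity limit at all finite times. The composite response is an ordinary average over trajectories and their noises, so no conditional kernels are needed in this limit.

Without noise, smoothness and boundedness do not guarantee a deterministic thermodynamic limit. In the setting of Theorem 2, a failure requires both reciprocal correlation and state dependence, and it forces the slope of the response channel to diverge. Theorem 3 shows that such a failure occurs. No deterministic effective path law can describe the empirical law of that system at time $1$.

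The counterexample is engineered. Its kernel has infinite rank, its initial law is discrete, and its network is fully connected. It does not contradict the cavity equations at fixed mean degree. We have not decided whether the noiseless Kuramoto glass satisfies (13) at all times. Unbounded kernels, such as the Lotka–Volterra kernel, also lie outside our theorems.

## A Well-posedness of the effective equation and uniqueness of its fixed point

Let $P$ be admissible. By Itô's isometry and (H1), $M_P$ and $R_P$ are bounded and continuous in $t$. They are Lipschitz in $a$ and in the supremum norm of the past of $x$. The constants may depend on $\sigma$ but not on $P$.

Realize $\omega(t,a)$ as an isonormal Gaussian process evaluated at $\sqrt{\kappa'}\,g(a,y(t))$. On every unit interval, $\mathbb E\|\omega(t,\cdot)\|_{H^2}^2\le C$, with $C$ depending only on $g$ and $\bar\kappa$. The norm of a Gaussian vector in a Hilbert space has a Gaussian tail on the scale of its root mean square. By Sobolev's inequality, the supremum of $|\omega|+|\partial_a\omega|$ on a unit interval therefore exceeds $z$ with probability at most $Ce^{-cz^2}$.

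Let $\bar x$ solve $d\bar x=-f(\bar x)dt+\sigma dW$ from $x(0)$. It is independent of $\omega$. A union bound over unit intervals shows that

$$G(t)=\sup_a\frac{|\omega(t,a)|+|\partial_a\omega(t,a)|}{(1+|a-\bar x(t)|)^{1/4}}$$

has a Gaussian tail, uniformly in $t$. By Jensen's inequality, so does $\bar G=\|G\|_{L^2[0,T]}$.

Equation (5) is thus a pathwise integral equation with a time-integrable local Lipschitz constant, and it has a unique local solution. The quantity $X=\sup_t|x-\bar x|$ satisfies $X\le C+C\bar G(1+X)^{1/4}$. Hence

$$1+X\le C\big(1+\bar G^{4/3}\big), \tag{A.1}$$

and the solution exists on all of $[0,T]$. The law $\mathfrak G(P)$ is admissible.

Now suppose that $P$ and $P'$ are realized as $(\kappa',y,w)$ and $(\kappa',y',w)$ on one filtered space, with the same Brownian motion $w$. Put

$$d(t)^2=\mathbb E\min\Big(\sup_{s\le t}|y-y'|^2,1\Big).$$

Itô's isometry gives $|M_P-M_{P'}|+|R_P-R_{P'}|\le Cd(t)$.

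Construct $\omega$ and $\omega'$ from one isonormal process. The difference $\omega-\omega'$ and its $a$-derivative have variance at most $Cd(t)^2$. Summing eighth moments over unit intervals shows that

$$\Delta(t)=\sup_a\frac{|\omega(t,a)-\omega'(t,a)|}{(1+|a-\bar x(t)|)^{1/4}}$$

satisfies $(\mathbb E\Delta(t)^8)^{1/8}\le Cd(t)$.

Solve both effective equations with the same $(\kappa,x(0),W)$, and let $\bar G$ now denote the sum of the two corresponding variables. Gronwall's lemma and (A.1) give

$$\sup_{s\le t}|x-x'|\le Ce^{C\bar G^{4/3}}\int_0^t\big(d(s)+\Delta(s)\big)ds.$$

The prefactor has all moments, since $4/3<2$. By Hölder's inequality, the new distance is at most $C\int_0^td(s)\,ds$. The new pair again shares its degree and its Brownian motion, so the estimate can be iterated.

Let $P_*$ be the law of $(\kappa,\bar x,W)$. Every admissible $P$ can be coupled to $P_*$ in the required way, by solving the free equation driven by $w$. Thus $\mathfrak G^n(P)$ and $\mathfrak G^n(P_*)$ admit a coupling with $d(T)\le(CT)^n/n!$. Every admissible fixed point equals $\lim_n\mathfrak G^n(P_*)$, so there is at most one.
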